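# Outlier Removal Amplifies a Single Byzantine Agent: How the Generalization Error Floor Decays with Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known generalization bounds for Byzantine-resilient decentralized stochastic gradient descent (DSGD) contain a term that does not decrease with the number of samples. This paper asks how fast that error floor is diluted when honest agents are added but each agent keeps only $D$ neighbors. We consider smooth strongly convex losses, one Byzantine agent, and the iterative outlier scissor (IOS), which discards $q$ received messages. Under a mild condition on $q$, the floor on every connected $D$-regular network of $N$ agents is at least $N^{-2\gamma-o(1)}$, where $\gamma=\ln(D-1-q)/\ln(D-1)<1$. Random regular networks attain this exponent when $D$ is large enough relative to $q$. On good expanders, the floor equals the inverse square of a controlled return time, up to a factor $\ln^2N$. On tori, with a large enough constant condition number, it does not decay at all. In contrast, clipping has floor $N^{-2+o(1)}$ on random regular networks.

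## I. Introduction

In decentralized learning, agents alternate local stochastic gradient steps with exchanges of models between neighbors. One main attraction is scalability: the network can grow while the communication load of each agent stays fixed. To tolerate Byzantine agents, which send arbitrary messages, the averaging step is replaced by a robust aggregation rule such as IOS [1] or self-centered clipping (SCC) [2].

Ye and Ling [3] initiated the generalization analysis of these algorithms. Their bounds contain terms that survive as the local sample size $Z$ tends to infinity. They also ask how the number of honest agents affects generalization, and examine IOS on the complete graph. There, additional agents reduce the sampling term of the bound but leave the attack term unchanged.

Two issues remain. First, an upper bound that does not vanish does not show that the error itself does not vanish. Second, the analysis in [3] requires a contraction constant of order $N^{-1/2}$, which excludes growing networks of bounded degree. We therefore ask:

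*If one agent is Byzantine and the honest network grows at fixed degree, how fast does the true generalization error floor decay?*

One might expect the attacker to have weight $1/N$, which would give a floor of order $N^{-2}$. This is essentially correct for clipping on random networks. It is false for IOS on every network covered by our lower bound. Agents far from the attacker also discard messages, and their choices can channel the attacker's influence through the whole network.

### A. Contributions

- **A Lower Bound for Every Topology:** The floor of IOS is at least $N^{-2\gamma-o(1)}$, wherever the Byzantine agent is located (Theorem 1). The bound concerns the generalization error itself. In the same instances, that error is zero when the Byzantine agent behaves honestly.
- **Matching Upper Bounds:** On good expanders we determine the floor, for each graph and attacker position, up to a factor $\ln^2N$. On random regular graphs it is $N^{-2\gamma+o(1)}$, so these topologies have the optimal exponent (Theorem 2).
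- **No Dilution on Tori:** One Byzantine agent sustains a constant floor on arbitrarily large tori of any fixed dimension (Theorem 3).
- **Separation from Clipping:** SCC with a prescribed radius has floor $N^{-2+o(1)}$ on random regular graphs and at most $N^{-1+o(1)}$ on all regular graphs (Theorem 4).

### B. Related Works

**Byzantine-Resilience.** The optimization errors of IOS and SCC are analyzed in [1], [2]. A Byzantine agent placed on a bottleneck can force a constant consensus error [2]. Peng et al. [4] construct topologies on which the learning error of robust rules is governed by the local, rather than the global, fraction of poisoned agents. The placement of Byzantine agents is studied in [5]. These works do not treat generalization.

**Generalization Error.** The stability bounds of [3] were extended to heterogeneous data under weaker assumptions in [6]. Boudou et al. [7] prove tight stability bounds for server-based learning, and convert them into a generalization gap with one sample per worker. To our knowledge, no earlier work gives matching bounds on the large-sample floor as a function of network size.

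We borrow two ideas from learning theory. The loss that converts influence into overfitting follows Shalev-Shwartz et al. [8] and Feldman [9]. Our upper bound combines Maurey's sampling argument with the localized covers of Park et al. [10].

**Controlled Random Walks.** Azar et al. [11] showed that a controller who slightly biases a random walk can raise a stationary probability polynomially; see also [12]. We use their idea of exponentially decaying edge weights, in the form given in [13]. Our controller deletes edges instead. We determine its exponent on random regular graphs, and show that IOS can be made to carry out its optimal strategy.

### C. Paper Organization

Section II defines the floor and Section III describes the algorithms. Section IV gives the assumptions and two technical tools. Section V presents the results, and Section VI concludes. The proofs are in the appendices.

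## II. Problem Statement

Let $\mathcal G$ be a connected $D$-regular graph on $N$ agents. Agent $n$ has neighbor set $\mathcal N_n$, and $\bar{\mathcal N}_n=\mathcal N_n\cup\{n\}$. One agent $b$ is Byzantine. The other $R=N-1$ agents form the set $\mathcal R$.

Each $n\in\mathcal R$ holds $Z$ independent samples $\xi_{n,i}\sim\mathcal D_n$, independently of the other agents. The population and empirical risks of $x\in\mathbb R^d$ are

$$F(x)=\frac1R\sum_{n\in\mathcal R}\mathbb E_{\xi\sim\mathcal D_n}f(x;\xi),\qquad F_{\mathcal S}(x)=\frac1{RZ}\sum_{n\in\mathcal R}\sum_{i=1}^Zf(x;\xi_{n,i}).$$

Write $\Psi=F-F_{\mathcal S}$, and let $\bar x^k$ be the average honest model at time $k$. As in [3], the generalization error is $\mathbb E\Psi(\bar x^k)$.

**Definition 1 (Generalization error floor).** For a given aggregation rule,

$$\Gamma(\mathcal G,b)=\limsup_{Z\to\infty}\ \sup\ \limsup_{k\to\infty}\ \mathbb E\Psi(\bar x^k).$$

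The supremum is over dimensions, losses, distributions and attacks satisfying Assumptions 1–3 below. The attacker may know the datasets and the history, and may send different messages to different neighbors.

The dimension must be allowed to grow with $Z$, since otherwise uniform convergence makes the error vanish. Our lower bounds for IOS use $d=O(NZ)$.

## III. Byzantine-Resilient DSGD

All honest agents start from $x_n^0=0$. At time $k$, agent $n$ draws $\xi_n^k$ from its dataset and sends

$$y_n^k=x_n^k-\alpha^k\nabla f(x_n^k;\xi_n^k)$$

to its neighbors. It receives $y_{m,n}^k$ from each $m\in\mathcal N_n$, where $y_{m,n}^k=y_m^k$ if $m$ is honest. It then applies one of the following rules, with uniform weights.

**IOS [1].** Start with the trusted set $\bar{\mathcal N}_n$. Repeat $q$ times: discard the trusted neighbor whose message is farthest from the mean of the trusted messages. Agent $n$ never discards itself. The new model $x_n^{k+1}$ is the mean of the remaining $D+1-q$ messages. We assume $1\le q<D$.

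**SCC [2].** Let $\mathrm{clip}(z,r)$ be the projection of $z$ onto the ball of radius $r$. With a prescribed parameter $\tau>0$,

$$x_n^{k+1}=y_n^k+\frac1{D+1}\sum_{m\in\mathcal N_n}\mathrm{clip}(y_{m,n}^k-y_n^k,\ \tau\alpha^k).$$

## IV. Preliminaries

### A. Assumptions

We use the loss, sampling and step-size setting of [3, Theorem 1], with the strong convexity constant and the gradient bound normalized to one.

**Assumption 1 (Loss).** Every $f(\cdot;\xi)$ is $1$-strongly convex and $L$-smooth, for a fixed $L>1$.

**Assumption 2 (Bounded stochastic gradients).** The stochastic gradients computed by honest agents have norm at most $1$.

**Assumption 3 (Sampling and step size).** Samples are drawn uniformly and independently from the local datasets. The step size is $\alpha^k=1/(k+k_0)$, for a fixed $k_0\ge4L$.

Assumption 2 at $k=0$ gives $\|\nabla f(0;\xi)\|\le1$ almost surely. Strong convexity then gives $\|x_n^k\|\le2$.

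Constants $c,C>0$ may depend on $D,q,L,k_0$ and other fixed parameters, but not on $N$, $Z$ or $d$. We write

$$\beta=D-1-q,\qquad \gamma=\frac{\ln\beta}{\ln(D-1)},\qquad \lambda=\tfrac12\min\{1,L-1\}.$$

### B. Pruned Random Walks

**Definition 2 (Pruned matrix).** A stochastic matrix $P$ is *pruned* if each row $n$ is uniform on $\bar{\mathcal N}_n$ with exactly $q$ neighbors omitted.

Consider a controller who chooses the omitted neighbors at each step of a random walk. Let $H(n)$ be its least expected time to reach $b$ from $n$, with $H(b)=0$. Let $T$ be its least expected return time to $b$.

The Bellman equation of this finite shortest-path problem gives, for every pruned $P$,

$$PH\ \ge\ H-\mathbf 1+Te_b. \tag{1}$$

Equality holds for any $P^*$ that omits $q$ neighbors with the largest $H$ in each row. Summing (1) along a walk shows that the expected number of visits to $b$ in $s$ steps is at most $s/T+O_{\mathcal G}(1)$. Under $P^*$, it equals $s/T+O_{\mathcal G}(1)$.

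Our first tool turns a pruned walk into an attack. For a function $V$ on the agents, let $\omega_n(V)=\max_{\bar{\mathcal N}_n}V-\min_{\bar{\mathcal N}_n}V$.

**Lemma 1 (Lower bound via priorities).** Let $A$ map the agents to $[0,2]$ and be injective on each $\bar{\mathcal N}_n$. Let $P$ omit, in each row, the $q$ neighbors with the largest $A$. Suppose that $V\ge0$, $V(b)=0$ and $Q\ge1$ satisfy

$$\mu_n:=V(n)-(PV)(n)\in[1,L-\lambda]\qquad(n\ne b), \tag{2}$$

$$A(m)-A(m')>\omega_n(V)\,|V(m)-V(m')|/Q \tag{3}$$

for all $n$ and all $m,m'\in\mathcal N_n$ with $A(m)>A(m')$.

Then for every $Z$ there are an instance with $d=O(NZ)$ and an attack under which IOS has $\liminf_k\mathbb E\Psi(\bar x^k)\ge c/Q$. In this instance, $\Psi(\bar x^k)=0$ for all $k$ if $b$ behaves honestly.

For upper bounds, give $b$ a virtual model. It starts at $0$, copies the stochastic gradient of a fixed honest agent, and averages according to row $b$ of a stochastic matrix $P_k$. Stack the $N$ models, messages and gradients as rows, and write

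$$Y^k=X^k-\alpha^kG^k,\qquad X^{k+1}=P_kY^k+E^k. \tag{4}$$

For IOS, $P_k$ is the pruned matrix of retained messages, with row $b$ fixed arbitrarily. The error rows are $E_n^k=P_k(n,b)(y_{b,n}^k-y_b^k)$ for $n\ne b$, and $E_b^k=0$. Let $\operatorname{diam}Y^k$ be the largest distance between two rows of $Y^k$.

**Lemma 2 (Upper bound via visit frequency).** Suppose the following hold uniformly over $Z$, instances, attacks and realizations.

1. For all sufficiently large $k$, we have $\operatorname{diam}Y^k\le\Delta\alpha^k$ and $\|E_n^k\|\le3\Delta\alpha^kP_k(n,b)$.
2. A walk taking $s$ steps with any of the matrices $P_k$ visits $b$ at most $\pi s+O_{\mathcal G}(1)$ times in expectation.

Then $\Gamma\le\frac92(L-1)\Delta^2\pi^2$.

## V. Generalization Error Analysis

### A. Generalization Error on Arbitrary Networks

**Theorem 1 (Lower bound for IOS).** Suppose $D\ge3$ and $\beta\ge\sqrt{D-1}$. Uniformly over connected $D$-regular graphs $\mathcal G$ and agents $b$, IOS satisfies

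$$\Gamma(\mathcal G,b)\ge N^{-2\gamma-o(1)}.$$

For $D=4$ and $q=1$, the exponent is $2\gamma\approx1.26$. No choice of topology restores the exponent $2$. The bound extends to any fixed number of Byzantine agents, because the additional ones can imitate honest agents.

### B. Generalization Error on Expanders

Let $W$ be the matrix whose row $n$ is uniform on $\bar{\mathcal N}_n$, and let $\sigma$ be its second largest absolute eigenvalue.

**Theorem 2 (Matching bounds for IOS).**

(a) Suppose that, for a fixed $\delta>0$,

$$\sigma+\sqrt{\frac q{D+1-q}}+\frac{3\sqrt D}{D+1-q}\le1-\delta. \tag{5}$$

Then the honest agents reach consensus under every attack, and

$$\frac c{T^2}\le\Gamma(\mathcal G,b)\le\frac{C\ln^2N}{T^2}.$$

(b) Suppose that the left side of (5) is less than $1$ when $\sigma$ is replaced by $(1+2\sqrt{D-1})/(D+1)$. Then, with probability tending to one, a uniformly random $D$-regular graph satisfies

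$$\Gamma(\mathcal G,b)=N^{-2\gamma+o(1)}\qquad\text{simultaneously for all }b.$$

The condition in (b) holds for $q=1$ and $D\ge40$, for $D=100$ and $q\le14$, and for $q\le0.49D$ when $D$ is large. In this range, Theorems 1 and 2 identify the best exponent over all $D$-regular topologies.

Part (a) also shows that the attacker's effective weight is $1/T$. Up to the logarithmic factor, its best position minimizes $T$.

### C. Generalization Error on Tori

Let the agents be the points of $\mathbb Z_\ell^p$, and join two agents when their $\ell_\infty$ distance is at most $r$.

**Theorem 3 (No dilution for IOS).** Fix $p\ge1$ and $r>q$. There is $L_0=L_0(p,r,q)$ such that, if $L\ge L_0$, then

$$c\le\Gamma(\mathcal G,b)\le C\qquad\text{for every }\ell>2r.$$

For $p\ge2$, the attacker controls a vanishing fraction of every balanced cut, so this is not a bottleneck effect.

### D. Generalization Error with Clipping

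**Theorem 4 (Dilution for SCC).**

(a) On every $D$-regular graph, $\Gamma\le(L-1)\tau^2/(2DR)$.

(b) Let $D\ge40$ and $\tau=\ln^3N$. With probability tending to one, a random $D$-regular graph has the following property for every $b$. The honest agents reach consensus under every attack, and

$$cN^{-2}\le\Gamma\le CN^{-2}\ln^6N.$$

Part (a) makes no claim about consensus, which may need a larger $\tau$ on poorly connected graphs. On tori of dimension $p\ge3$, the bound vanishes even when $\tau$ is proportional to the diameter.

### E. New Features

| Topology | IOS | SCC with $\tau=\ln^3N$ |
|---|---|---|
| Any $D$-regular graph | at least $N^{-2\gamma-o(1)}$ | at most $N^{-1+o(1)}$ |
| Random $D$-regular graph | $N^{-2\gamma+o(1)}$ | $N^{-2+o(1)}$ |
| Torus | $\Theta(1)$ | at most $N^{-1+o(1)}$ |

*Table I. The floor caused by one Byzantine agent, under the hypotheses of the corresponding theorems.*

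- **Local Robustness Does Not Determine the Floor:** Take $q=1$ and $D=48$. The torus with $p=2$, $r=3$ and a random regular graph have the same degree and use the same rule. The first has a constant floor, while the second has a polynomially small one.
- **Defending Has a Global Cost:** Only $D$ honest agents ever receive a Byzantine message. The amplification comes from the other agents discarding honest messages.

**Remark 1.** Theorems 1–3 also hold for the rule that discards the $q$ messages farthest from the agent's own message. In the proof of Lemma 1, squared distances become $\epsilon^2(A(m)+A(n))+(z_m-z_n)^2$, and the same comparison applies. A retained Byzantine message lies within $\operatorname{diam}Y^k$ of the agent's own, so (8) below also holds.

## VI. Conclusions

We have shown that the large-sample generalization error floor of IOS is real, and determined how it decays with network size. The best topologies give $N^{-2\gamma+o(1)}$, while tori give no decay.

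Our lower bounds use heterogeneous data, an attacker who knows the training sets, and an unbounded training horizon. Three questions remain open: the case of identically distributed data, finite-horizon rates, and the upper bound for degrees too small to satisfy (5).

## Appendix A: Proof of Theorem 1

### A. Local Variation of the Hitting Time

Let $\theta=\beta/(D-1)$. Fix an agent $a$, and let $d(m)$ be the graph distance from $a$. Give edge $\{m,m'\}$ the weight $\theta^{\max\{d(m),d(m')\}}$, and consider the resulting reversible chain.

At $m\ne a$, at most $D-1$ edges lead away from $a$. These are lighter than the other edges at $m$ by the factor $\theta$. Hence every transition probability is at most

$$\frac1{1+(D-1)\theta}=\frac1{D-q}.$$

At $a$, the transition probabilities equal $1/D$.

A probability vector with entries at most $1/(D-q)$ is a mixture of uniform distributions on sets of size $D-q$. A randomizing controller can therefore reproduce this chain. The self-loops slow it by a factor of at most $2$.

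The chain's expected return time to $a$ is the total weighted degree divided by the weighted degree of $a$. This is at most $\theta^{-1}\sum_m\theta^{d(m)}$. Its expected time to reach $a$ from a given neighbor $n$ is at most $D$ times as large. By steering first to $a$ and then to $b$, we obtain

$$H(n)\le H(a)+\frac{2D}\theta\sum_m\theta^{d(m)}\qquad(n\in\mathcal N_a).$$

At most $2(D-1)^j$ agents lie at distance $j$ from $a$, and $\beta\ge2$. For any nonempty set $U$, put $i=\lfloor\log_{D-1}|U|\rfloor$. Then

$$\sum_{m\in U}\theta^{d(m)}\le2\sum_{j\le i}\beta^j+|U|\theta^{i+1}\le5|U|^\gamma.$$

Let $\ell=\lceil\ln N/\ln(1/\theta)\rceil$, and let $B(a,r)$ denote a ball in $\mathcal G$. Agents outside $B(a,\ell)$ contribute at most $1$ to the sum. Thus

$$H(n)-H(a)\le C|B(a,\ell)|^\gamma\qquad(n\in\mathcal N_a). \tag{6}$$

### B. Construction of the Priorities

Let $j_0=\lceil\sqrt{\ln N}\rceil$. Every agent $n$ has a radius $r(n)=4^i\ell$, with $0\le i<j_0$, such that

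$$|B(n,4r(n))|\le N^{1/j_0}|B(n,r(n))|.$$

Otherwise some ball would contain more than $N$ agents. All these radii are $N^{o(1)}$.

Select disjoint balls $B(n_i,r_i)$, where $r_i=r(n_i)$, greedily in decreasing order of radius. Every agent lies in some $B(n_i,2r_i)$. Hence every closed neighborhood lies in some $U_i=B(n_i,2r_i+1)$.

Let $I_i=[\min_{U_i}H,\max_{U_i}H]$. By (6), its length satisfies $|I_i|\le Cr_i|B(n_i,4r_i)|^\gamma$. The selected balls are disjoint and $2\gamma\ge1$, so

$$1\le Q:=\sum_i|I_i|^2\le N^{o(1)}\sum_i|B(n_i,r_i)|^{2\gamma}\le N^{2\gamma+o(1)}.$$

Rank the agents from $1$ to $N$ in nondecreasing order of $H$, and set

$$A(n)=\frac1Q\sum_i|I_i|\cdot\big|I_i\cap[0,H(n)]\big|+\frac{\operatorname{rank}(n)}N.$$

Then $A\in[0,2]$ increases strictly with the rank. Its pruned matrix is therefore optimal, and $V=H$ satisfies (2) with $\mu_n=1$.

Suppose $m,m'\in\bar{\mathcal N}_n\subseteq U_i$ and $A(m)>A(m')$. Then

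$$A(m)-A(m')>|I_i|\,(H(m)-H(m'))/Q,\qquad |I_i|\ge\omega_n(H).$$

This gives (3), and Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $\kappa=\sigma+\sqrt{q/(D+1-q)}$. For $y\in\mathbb R^N$, let $\|y\|_*$ be its Euclidean distance from the constant vectors. Lemma 4 in Appendix E shows that every pruned $P$ satisfies

$$\|Py\|_*\le\kappa\|y\|_*. \tag{7}$$

### A. Lower Bound in Part (a)

Equality in (1) and (7) give $\|H\|_*\le T+\kappa\|H\|_*$. Hence

$$H_{\max}:=\max_nH(n)\le\sqrt2\,T/(1-\kappa).$$

Apply Lemma 1 with $V=H$, $A=H/H_{\max}+\operatorname{rank}/N$ and $Q=H_{\max}^2$.

### B. Upper Bound in Part (a)

Suppose $n$ retains the Byzantine message. Let $\hat y$ be the mean of the $D$ honest messages in $\bar{\mathcal N}_n$, and put $e=y_{b,n}^k-\hat y$. Each of these honest messages is within $\frac{D-1}D\operatorname{diam}Y^k$ of $\hat y$.

The first discarded message was honest, and was at least as far from the initial mean $\hat y+e/(D+1)$ as the Byzantine message. Therefore

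$$\frac D{D+1}\|e\|\le\frac{D-1}D\operatorname{diam}Y^k+\frac{\|e\|}{D+1}.$$

This gives $\|e\|\le(1+1/D)\operatorname{diam}Y^k$. The virtual message is within $\operatorname{diam}Y^k$ of $\hat y$, so

$$\|E_n^k\|\le(2+1/D)\,P_k(n,b)\operatorname{diam}Y^k. \tag{8}$$

Condition (5) forces $D\ge10$, and at most $D$ rows of $E^k$ are nonzero. Thus

$$\sqrt2\|E^k\|_F\le\frac{3\sqrt D}{D+1-q}\operatorname{diam}Y^k.$$

In the notation of Lemma 4, $\operatorname{diam}Y^k\le g_k+h_k$, and (5) yields

$$h_{k+1}=\kappa h_k+\sqrt2\|E^k\|_F\le(1-\delta)h_k+g_k.$$

The sequence $g_k$ is deterministic and satisfies $\limsup_kg_k/\alpha^k\le C\ln N$. Hence $\operatorname{diam}Y^k\le C\alpha^k\ln N$ for all large $k$, uniformly over runs. This proves consensus.

By (1) and (8), Lemma 2 applies with $\Delta=C\ln N$ and $\pi=1/T$.

### C. Random Regular Graphs

Friedman's theorem [14] states that, with probability tending to one, all nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{D-1}+o(1)$. So (5) holds for some fixed $\delta$. It implies $\beta>3\sqrt D-2>\sqrt D$, and Theorem 1 gives the lower bound. It remains to prove $T\ge N^{\gamma-o(1)}$.

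Let $K_s$ be the largest number of non-backtracking walks of length $s$ between two given agents.

*Step 1: $1/T\le CK_s\beta^{-s}$.* Lift the $P^*$-walk to the universal covering tree, rooted at its starting point. Fix a tree vertex $z$.

At any other vertex, at most one retained edge leads toward $z$, and at least $\beta$ lead away. Thus $\beta^{-\operatorname{dist}(\cdot,z)}$ is a supermartingale until $z$ is hit. From $z$, the walk leaves forever at its next step with probability at least $1/4$. The expected number of visits to $z$ from $y$ is therefore at most $4\beta^{-\operatorname{dist}(y,z)}$.

For $j\ge s$, condition on the first vertex $y$ visited at depth $j-s$. Consider the lifts of $b$ at depth $j$ whose last common ancestor with $y$ is $i$ levels above $y$. There are at most $2(D-1)^iK_s$ of them, each at distance $s+2i$ from $y$. So the expected number of visits to lifts of $b$ at depth $j$ is at most

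$$8K_s\beta^{-s}\sum_{i\ge0}\Big(\frac{D-1}{\beta^2}\Big)^i\le CK_s\beta^{-s}.$$

The depths below $s$ contribute a bounded total. In $k$ steps the walk reaches depth at most $k$, and it visits $b$ an expected $k/T+O_{\mathcal G}(1)$ times. Letting $k\to\infty$ proves the claim.

*Step 2: $K_s=O(\ln^5N)$ for $s=\lfloor(1-\varepsilon)\log_{D-1}N\rfloor$.* Fix $\varepsilon\in(0,1)$ and put $h=\lceil3/\varepsilon\rceil$. We use the configuration model, which is simple with probability bounded away from zero.

Count the sequences of $h+1$ non-backtracking walks of length $s$ with common endpoints, in which each walk after the first uses an edge absent from the earlier ones. Given its start, a walk is specified by one of at most $2N^{1-\varepsilon}$ sequences of half-edge choices. Reveal the pairing as the walks are traced.

Each later walk uses a new edge and ends at a previously visited vertex. Since it cannot backtrack, one of its newly revealed edges must land on a previously visited vertex. This has conditional probability $O(\ln^2N/N)$. The expected number of sequences is therefore at most

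$$N(2N^{1-\varepsilon})^{h+1}\,O(\ln^2N/N)^h=o(1).$$

Consequently, for every pair of endpoints, all the walks lie in a union of at most $h$ walks. This union has $O(\ln N)$ vertices.

By [15, Lemma 2.1], with probability tending to one, every ball of radius $\lfloor\frac15\log_{D-1}N\rfloor$ contains at most one cycle. In such a ball, at most two non-backtracking walks of a given length join two given vertices. Split a walk of length $s$ into six nearly equal pieces. There are $O(\ln^5N)$ choices for the five division points, and at most two choices for each piece. This proves the claim.

The two steps give $T\ge cN^{\gamma(1-\varepsilon)}/\ln^5N$ for all $b$. Since $\varepsilon$ is arbitrary, part (b) follows. ∎

## Appendix C: Proof of Theorem 3

The upper bound follows from $\|\bar x^k\|\le2$, $\|\nabla f(0;\xi)\|\le1$ and smoothness.

For the lower bound, place $b$ at the origin. Let $\tilde n$ be a shortest representative of $n$ in $\mathbb Z^p$, and put $|n|=\|\tilde n\|$. Set

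$$S=r\sqrt p,\qquad \eta=\frac1{4\sqrt p},\qquad c_0=\frac1{2\sqrt p},\qquad R_0=2\sqrt p\,(D+1)S^2.$$

### A. Periodic Priorities

Color the agents with $0,\dots,D^2$ so that agents within graph distance two have different colors. For an integer $K$ chosen below, let $\Pi=K\eta>2S$ and

$$A(n)=\frac1K\left(\big(\lfloor|n|/\eta\rfloor\bmod K\big)+\frac{\operatorname{color}(n)}{D^2+1}\right).$$

Priorities in a closed neighborhood differ by at least $1/(K(D^2+1))$. The associated pruned matrix $P$ has two properties.

*(i) Every $n\ne b$ retains a neighbor $m$ with $|m|\le|n|-c_0$.*

If $b\in\mathcal N_n$, then $b$ has the lowest priority there and is retained. Otherwise, the largest coordinate of $\tilde n$ exceeds $r$ in absolute value. Moving this coordinate toward zero by $1,\dots,r$ gives $r>q$ neighbors, each closer by at least $c_0$.

*(ii) If $|n|\ge R_0$ and $[|n|-S,|n|+S]$ contains no multiple of $\Pi$, then*

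$$\sum_mP(n,m)(|m|-|n|)\le-c_1,\qquad c_1:=c_0/(D+1).$$

Here the priorities order the neighbors by $|m|$, up to an error $\eta$. So the retained sum of $|m|$ is at most $q\eta$ above the sum obtained by omitting any other $q$ neighbors.

For comparison, omit the offsets that move the largest coordinate outward by $1,\dots,q$. Each of them satisfies $\|\tilde n+e\|-|n|\ge1/\sqrt p$. For every offset $e$,

$$|n+e|\le\|\tilde n+e\|\le|n|+\frac{\langle\tilde n,e\rangle}{|n|}+\frac{S^2}{2|n|}.$$

The linear terms cancel over the full box of offsets. The retained sum of $|m|-|n|$ is thus at most

$$\frac{(D+1)S^2}{2|n|}-\frac q{\sqrt p}+q\eta\le-c_0,$$

which proves (ii).

### B. A Potential with Bounded Increments

Put $\Theta=\ln(2(D+1))/c_0$ and $\varepsilon=c_1/(2S^2)$. Choose $K$ so that $\Pi\ge2(R_0+2S)(1+\Theta/\varepsilon)$.

There is then a continuous, piecewise linear, $\Pi$-periodic function $\psi$ with slope $-\Theta$ within distance $R_0+2S$ of each multiple of $\Pi$, and slope at most $\varepsilon$ elsewhere. Define $\phi(t)=\int_0^te^{\psi}$. Its derivative is bounded above and below by positive constants independent of $\ell$.

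Write $\Delta_m=|m|-|n|$. If (ii) applies at $n$, then $\psi'\le\varepsilon$ gives

$$\phi(|m|)-\phi(|n|)\le\phi'(|n|)\frac{e^{\varepsilon\Delta_m}-1}\varepsilon\le\phi'(|n|)(\Delta_m+\varepsilon S^2).$$

The $P(n,\cdot)$-average is at most $-c_1\phi'(|n|)/2$.

At every other $n\ne b$, we have $\psi'=-\Theta$ throughout $[|n|-S,|n|+S]$. By (i), the average is then

$$\phi'(|n|)\sum_mP(n,m)\frac{1-e^{-\Theta\Delta_m}}\Theta\le\frac{\phi'(|n|)}\Theta\Big(1-\frac{e^{\Theta c_0}}{D+1}\Big)=-\frac{\phi'(|n|)}\Theta.$$

Hence a constant multiple $V(n)$ of $\phi(|n|)$ satisfies $1\le V-PV\le C_1$ away from $b$, and changes by at most $C_1$ along an edge. Here $C_1$ depends only on $p,r,q$.

Conditions (2) and (3) hold with $L_0=C_1+1$ and $Q=4C_1^2K(D^2+1)+1$. Lemma 1 completes the proof. ∎

## Appendix D: Proof of Theorem 4

### A. Arbitrary Regular Graphs

Define a reference run $X'^k$ on the honest agents, using the same sampling indices but deleting the term contributed by $b$.

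Its aggregation map is a gradient step of size $1/(D+1)$ on a sum of convex Huber functions of $y_n-y_m$. This sum has a $2D$-Lipschitz gradient, so the map is nonexpansive in the Frobenius norm. The local gradient step contracts by $1-\alpha^k$.

The deleted terms have Frobenius norm at most $\tau\alpha^k/\sqrt D$. By induction, $\|X^k-X'^k\|_F\le\tau/\sqrt D$ over the honest rows. Therefore

$$\|\bar x^k-\bar x'^k\|^2\le\tau^2/(DR).$$

The reference models stay in the unit ball, because both the gradient steps and the convex combinations preserve it.

Condition on the sampling indices. Replacing a sample that was used $M$ times changes $\bar x'^k$ by at most $2(1+L)M/(k+k_0-1)$. Let $z$ be the conditional mean of $\bar x'^k$ over the data. Since $M$ is binomial with parameters $k$ and $1/Z$, the Efron–Stein inequality gives

$$\limsup_k\mathbb E\|\bar x'^k-z\|^2\le CR/Z.$$

The point $z$ is independent of the data. Hence $\mathbb E\Psi(z)=0$ and $\mathbb E\|\nabla\Psi(z)\|\le C/\sqrt{RZ}$. Apply (12) below and let $Z\to\infty$.

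### B. Random Regular Graphs

By [14], we may assume $\sigma\le1/3$. We prove $\operatorname{diam}Y^k\le\tau\alpha^k$ by induction.

While this bound holds, no honest message is clipped. Thus (4) holds with $P_k=W$ and $\|E_n^k\|\le2\tau\alpha^kW(n,b)$. For $D\ge40$, this gives $\sqrt2\|E^k\|_F\le0.44\,\tau\alpha^k$. By Lemma 4, for large $N$,

$$\operatorname{diam}Y^k\le\alpha^k\Big(C\ln^2N+0.44\,\tau\sum_{j\ge1}3^{1-j}(1+j/4)\Big)\le\alpha^k(C\ln^2N+0.91\tau)\le\tau\alpha^k.$$

Since $W^j(n,b)\le1/N+\sigma^j$, Lemma 2 applies with $\Delta=\tau$ and $\pi=1/N$. This proves the upper bound.

For the lower bound, use Lemma 3 with $f_n(w)=\frac12\|w\|^2$, $\bar v=1/4$ and $v=1/(4N)$. Let $b$ follow the protocol with loss $\frac12\|w-w_j/4\|^2$.

By Lemma 4 with $E^k=0$, clipping never occurs and the agents reach consensus. All models stay in $[0,1/4]w_j$. Averaging the update over all $N$ agents shows that they converge to $w_j/(4N)$. ∎

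## Appendix E: Useful Lemmas and Their Proofs

### A. From Influence to Overfitting

Fix $0<v\le\bar v$ and put $J=2^{RZ}$. By Hoeffding's inequality for random sign vectors, there are unit vectors $w_1,\dots,w_J$ in dimension $O(RZ\bar v^2/v^2)$ with

$$\langle w_i,w_j\rangle\le v/(2\bar v)\qquad(i\ne j).$$

For a uniformly random subset $\zeta\subseteq\{1,\dots,J\}$, define

$$\mathcal K_\zeta=\operatorname{conv}(\{0\}\cup\{\bar vw_j:j\in\zeta\}),\qquad g(w;\zeta)=\tfrac\lambda2\operatorname{dist}(w,\mathcal K_\zeta)^2.$$

The function $g(\cdot;\zeta)$ is convex and $\lambda$-smooth.

**Lemma 3.** Let agent $n$ draw samples $(n,\zeta)$ with loss $f_n(x)+g(w;\zeta)$, where $w$ is a block of $x$. Suppose that, when $g$ is omitted:

- for each $j$, some attack keeps all honest $w$-blocks in $[0,\bar v]w_j$ and makes them converge to $vw_j$;
- some passive behavior of $b$ keeps these blocks equal to zero.

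Then, with $g$ included, some attack achieves $\liminf_k\mathbb E\Psi(\bar x^k)\ge\lambda v^2/32$. Under the passive behavior, $\Psi(\bar x^k)=0$.

*Proof.* With probability $1-(1-1/J)^J\ge1/2$, some index $j$ belongs to all $RZ$ training subsets. The attacker then uses the attack for $j$. Otherwise it is passive, and $\Psi(\bar x^k)=0$.

On $[0,\bar v]w_j$, both $g$ and its gradient vanish for every training sample. So including $g$ does not change the run.

A fresh $\zeta$ omits $j$ with probability $1/2$. In that case every point of $\mathcal K_\zeta$ has inner product at most $v/2$ with $w_j$, and so $g(vw_j;\zeta)\ge\lambda v^2/8$. The terms $f_n$ cancel in $\Psi$, and the claim follows. ∎

### B. Proof of Lemma 1

Set

$$t_0=\frac1{4k_0},\qquad \epsilon=\frac{\lambda t_0}2,\qquad v=\bar v=\frac\epsilon{3L\sqrt Q}.$$

Define $a_n=\epsilon\sqrt{A(n)}\,e_n\in\mathbb R^N$ and $\hat a_n=\sum_mP(n,m)a_m$. For $x=(t,u,w)$, with $t\in\mathbb R$ and $u\in\mathbb R^N$, use Lemma 3 with

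$$f_n(x)=\tfrac12(t-\tfrac14)^2+\tfrac12\|u-a_n+\hat a_n\|^2+\frac\lambda2\Big(t_0-t-\frac{\langle\hat a_n,u\rangle}{\lambda t_0}\Big)_+^2+\frac{\mu_n}2\|w\|^2.$$

Put $\mu_b=1$. Since $\|\hat a_n\|\le\lambda t_0$, the loss $f_n+g$ satisfies Assumption 1.

The block $u$ will dictate what IOS discards, and the block $w$ will carry the attack. We first compute the run assuming that the discards follow $P$, and then verify this assumption inductively.

*The blocks $t$ and $u$.* Agent $b$ sends in these blocks what an honest agent with loss $f_b$ would send in this run.

At $k=0$, the first two blocks of $-\nabla f_n$ are $(\frac14+\lambda t_0,\ a_n)$. After the first step, all agents have the same $t\in[t_0,\frac14]$, and agent $n$ has $u=\alpha^0\hat a_n$. The hinge term is then inactive.

Using $(1-\alpha^{k+1})\alpha^k=\alpha^{k+1}$, induction shows that the $u$-block of $y_n^k$ is always $\alpha^ka_n$. It also shows that $t$ stays common to all agents and in $[t_0,\frac14]$, so the hinge remains inactive.

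*The block $w$.* Fix $j$ and a large integer $K$. Let

$$v_k=0\quad(k\le K),\qquad v_{k+1}=\min\{v,\ v_k+\alpha^k/K\}\quad(k\ge K).$$

Then $v_k=v$ eventually. Agent $b$ sends $v_kw_j$ in this block. All honest $w$-blocks stay in $[0,v]w_j$.

Write the $w$-block of the message of $n$ as $\alpha^kz_n^kw_j$. Then $z_b^k=v_k/\alpha^k$, and

$$z_n^{k+1}=\big(1-(\mu_n-1)\alpha^k\big)(Pz^k)_n\qquad(n\ne b).$$

Define the residual $r^k$ by

$$z^k=(v_k/\alpha^k)\mathbf 1-v_kV+r^k. \tag{9}$$

We have $r^0=0$ and $r_b^k=0$. Substituting (2) gives, for $n\ne b$,

$$r_n^{k+1}=\big(1-(\mu_n-1)\alpha^k\big)(Pr^k)_n+O\Big(\alpha^kv_k+\frac{v_{k+1}-v_k}{\alpha^k}\Big).$$

The last term is at most $C'/K$ in absolute value, where $C'$ depends only on $V$ and $L$. Since $PV\le V-1$ away from $b$, induction yields

$$|r_n^k|\le C'V(n)/K\qquad\text{for all }k. \tag{10}$$

In particular, the $w$-blocks converge to $vw_j$.

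*The discards.* Consider an inner iteration of IOS at $n$, with trusted set $U$. Its size is at least $3$. After division by $(\alpha^k)^2$, the squared distance of message $m$ from the trusted mean is

$$\Big(1-\frac2{|U|}\Big)\epsilon^2A(m)+(z_m^k-\bar z_U^k)^2+\text{a term independent of }m.$$

Let $m,m'$ be trusted neighbors with $A(m)>A(m')$. By (9) and (10), the value for $m$ exceeds that for $m'$ by at least

$$\frac{\epsilon^2}3\big(A(m)-A(m')\big)-2v^2\omega_n(V)|V(m)-V(m')|-O(1/K).$$

We have $2v^2\le\epsilon^2/(3Q)$, and there are finitely many pairs. By (3), this difference is positive for all pairs and all $k$ once $K$ is large. Thus IOS discards neighbors in decreasing order of $A$, which closes the induction.

The three gradient blocks have norms at most $9/32$, $5\epsilon$ and $Lv\le\epsilon$, where $\epsilon\le1/64$. So Assumption 2 holds.

Taking $v_k\equiv0$ gives the passive behavior, which coincides with following the protocol honestly. Lemma 3 now gives the bound $\lambda v^2/32\ge c/Q$. ∎

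### C. Proof of Lemma 2

Subtracting $f(0;\xi)$ from the loss does not change the expected generalization error, so assume $f(0;\xi)=0$. Fix a small $\eta<1/L$ and put $J=\lceil\eta^{-2}\rceil$. In this proof, $O(\cdot)$ may depend on $\mathcal G$, $\Delta$ and the fixed parameters, but not on $Z$, $d$, the instance or the attack.

*Step 1: Blocks of iterations.* For large $k$, choose $s_1<\dots<s_{J+1}=k$ so that the step sizes in each block $[s_j,s_{j+1})$ sum to $\eta+o(1)$.

Consider one block $[s,s')$. Let $\nu_{s'}$ be uniform on $\mathcal R$, and define $\nu_i^\top=\nu_{i+1}^\top P_i$. Unrolling (4) gives

$$\bar x^{s'}=\nu_s^\top X^s-\sum_{i=s}^{s'-1}\alpha^i\nu_i^\top G^i+\sum_{i=s}^{s'-1}\nu_{i+1}^\top E^i.$$

By the two hypotheses, the last sum has norm at most

$$3\Delta\sum_i\alpha^i\nu_i(b)\le3\Delta\pi\eta+O(\eta^2)+o(1).$$

Also, $\nu_s^\top X^s=\bar x^s+o(1)$, and all models in the block are within $O(\eta)$ of $\bar x^s$.

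Every row of $G^i$ is a gradient of a training loss at an honest model. Hence there is a convex combination $\phi_j$ of the training losses such that, for large $k$,

$$\bar x^{s_{j+1}}=\bar x^{s_j}-\eta\nabla\phi_j(\bar x^{s_j})+e_j,\qquad \|e_j\|\le\eta\Delta',\qquad \Delta'=3\Delta\pi+O(\eta).$$

*Step 2: Compression.* Fix the entire run. For each $j$, independently draw a training sample $\xi'_j$ according to the weights of $\phi_j$. Define

$$z_1=0,\qquad z_{j+1}=z_j-\eta\nabla f(z_j;\xi'_j).$$

Each gradient step contracts by $1-\eta$. So $\|z_j\|\le1$, and the gradients at $z_j$ have norm at most $1+L$. Taking expectations over these draws only, $\delta_j^2=\mathbb E\|\bar x^{s_j}-z_j\|^2$ satisfies

$$\delta_{j+1}^2\le\big((1-\eta)\delta_j+\eta\Delta'\big)^2+\eta^2(1+L)^2\le(1-\eta)\delta_j^2+\eta\Delta'^2+\eta^2(1+L)^2.$$

Let $\mathcal Z$ be the set of outputs $z_{J+1}$ over all $(RZ)^J$ sequences of training indices. Since $\delta_1\le2$, some $z\in\mathcal Z$ satisfies

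$$\|\bar x^k-z\|^2\le9\Delta^2\pi^2+O(\eta). \tag{11}$$

*Step 3: Generalization.* For a fixed index sequence, $z$ depends on at most $J$ samples. Conditional on them, the other terms in $\Psi(z)$ and $\nabla\Psi(z)$ are independent, centered and bounded. Hoeffding's inequality, its Hilbert-space version [16], and a union bound give

$$\mathbb E\max_{z\in\mathcal Z}\big(|\Psi(z)|+\|\nabla\Psi(z)\|\big)\le C\sqrt{\frac{J\ln(2RZ)}{RZ}}+\frac{CJ}{RZ}.$$

Since $F$ is $L$-smooth and $F_{\mathcal S}$ is $1$-strongly convex,

$$\Psi(x)\le\Psi(z)+\langle\nabla\Psi(z),x-z\rangle+\frac{L-1}2\|x-z\|^2. \tag{12}$$

Combine (11) and (12), using $\|\bar x^k-z\|\le3$. Then let $k\to\infty$, $Z\to\infty$ and $\eta\to0$, in that order. ∎

### D. Disagreement

**Lemma 4.** Every pruned matrix satisfies (7), and $W$ satisfies it with $\kappa=\sigma$. Suppose all $P_k$ in (4) satisfy (7) with a fixed $\kappa<1$, and the rows of each $G^k$ have norm at most one. Then $\operatorname{diam}Y^k\le g_k+h_k$, where

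$$g_k=2\sum_{i\le k}\alpha^i\min\{1,\kappa^{k-i}\sqrt N\},\qquad h_k=\sqrt2\sum_{i<k}\kappa^{k-1-i}\|E^i\|_F.$$

Moreover, $g_k\le C\alpha^k\ln^2N$ for all $k$, and $\limsup_kg_k/\alpha^k\le C\ln N$.

*Proof.* Let $y$ have mean zero. For a pruned $P$, the Cauchy–Schwarz inequality gives

$$\big((P-W)y\big)_n^2\le\Big(\sum_{m\in\bar{\mathcal N}_n}\frac{(P(n,m)-W(n,m))^2}{W(n,m)}\Big)\sum_mW(n,m)y_m^2.$$

The first factor equals $q/(D+1-q)$. Summing over $n$ and using $\|Wy\|\le\sigma\|y\|$ proves (7).

Next, unroll (4):

$$Y^k=-\sum_{i\le k}\alpha^iP_{k-1}\cdots P_iG^i+\sum_{i<k}P_{k-1}\cdots P_{i+1}E^i.$$

Project the rows onto any unit vector. A stochastic matrix does not increase the oscillation of a vector, and the oscillation of $y$ is at most $\sqrt2\|y\|_*$. Applying these two facts and (7) to each term gives the diameter bound.

Finally, $\alpha^{k-j}\le(1+j/k_0)\alpha^k$ gives the first estimate on $g_k$. For fixed $j$ we have $\alpha^{k-j}/\alpha^k\to1$, so dominated convergence gives the second. ∎
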